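# Nonoscillatory Single-Input Reach Sets Are Nearly Parallelotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well simple sets approximate the reach set of a controllable $d$-dimensional linear system with one bounded input. We assume that the system is nonoscillatory, which covers time-invariant systems with real eigenvalues on any finite horizon. We prove that the reach set lies in a parallelotope of at most $2^d/(d+1)$ times its volume, and that a possibly different parallelotope matches its width in every direction within a factor $O(\log^2 d)$. No ellipsoid achieves a width factor below $\sqrt{d+1}/2$. We also prove that one linear open-loop law steers to all reachable states using at most $1+4\lceil\log_2 d\rceil$ times the control bound. The volume constant is attained by a time-varying system, and the integrator attains the logarithmic order of the steering bound. The main new tool is a crossing inequality for orthogonal projections onto Chebyshev spaces.

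## I. Introduction

Consider the controllable linear system
$$\dot x=Ax+bu,\qquad x\in\mathbb R^d,\quad |u|\le\mu,\quad d\ge2. \tag{1}$$
Its reach set from the origin at time $t>0$ is
$$\mathcal R:=\Big\{\int_0^t\xi(s)u(s)\,ds\ \Big|\ \|u\|_\infty\le\mu\Big\},\tag{2}$$
where $\xi(s)=e^{sA}b$ and $s$ is the time to go. Another initial state only translates $\mathcal R$. To include time-varying systems, we allow in (2) any bounded, piecewise continuous curve $\xi$ whose components are linearly independent in $L^1[0,t]$.

We call $\xi$ *nonoscillatory* if
$$\det\big(\xi(s_1)|\cdots|\xi(s_d)\big)\ \text{ does not change sign on }\ s_1<\dots<s_d. \tag{3}$$
That is, the components of $\xi$ form a weak Chebyshev system. For (1), this holds at every horizon when $A$ has real eigenvalues. More generally, it holds when $t\,|\mathrm{Im}\,z|<\pi$ for every eigenvalue $z$ (Appendix A). The basic example is the integrator, for which Haddad and Halder [1] computed the volume and the diameter of $\mathcal R$. There, (3) is a Vandermonde determinant.

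Two questions motivate this work.

*First*, the formulas in [1] were derived to benchmark algorithms that enclose reach sets in ellipsoids or zonotopes [4], [5]. Later papers gave a product formula for the integrator volume [2] and descriptions of the boundary [2], [3]. These do not say how good the best ellipsoid or the best parallelotope can be. General convexity gives only weak answers. Ellipsoids approximate all widths within a factor $\sqrt d$ [6]. Parallelotopes already lose a factor of order $\sqrt d$ on a Euclidean ball, both in width and in volume per dimension [7], and reach sets can be nearly balls.

*Second*, the control of least amplitude that reaches a given state is bang-bang, and it depends nonlinearly on that state. One would like to know how much amplitude a linear law wastes. This is a question about projection constants. The general bound is $\sqrt d$ [8], while the order $\log d$ for polynomials is classical [9], [10]. We know of no earlier logarithmic bound for arbitrary real spectra or for general Chebyshev systems.

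We show that condition (3) alone makes $\mathcal R$ close to a parallelotope, far from every ellipsoid, and linearly steerable at logarithmic cost. All bounds depend only on $d$, so they are uniform in the eigenvalues and the horizon. They concern the best possible approximations, and we make no claim about efficient algorithms.

Section II develops the properties of the support function that follow from (3). Sections III-A, III-B and III-C state the results on volume, width and steering. Section IV concludes, and the Appendix contains the remaining proofs.

## II. Support Functions and Sign Changes

### A. Preliminaries

The support function of (2) is
$$h_{\mathcal R}(y)=\mu\int_0^t|\langle y,\xi(s)\rangle|\,ds.\tag{4}$$
Hence the geometry of $\mathcal R$ is that of the space of *switching functions* $X:=\{\langle y,\xi(\cdot)\rangle\mid y\in\mathbb R^d\}$ with the $L^1$ norm.

Call a function space *admissible* if, after multiplication by a $\pm1$-valued step function, it is spanned by the components of a nonoscillatory curve. The zero space is admissible too. We identify $\ell_1^N$ with the functions on $(0,N]$ that are constant on each $(i-1,i]$. A subspace of $\ell_1^N$ is admissible exactly when, up to signs of coordinates, it is the row space of a full rank matrix with nonnegative maximal minors.

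We use three elementary properties of an admissible space $X$ of dimension $r$.

(i) *The subspace $\{p\in X\mid p(s^*)=0\}$ is admissible.* If it is proper, extend a basis of it by a function equal to $1$ at $s^*$, and expand (3) along the column at $s^*$. This shows that reversing the sign to the left of $s^*$ restores (3).

(ii) *If $X\subseteq\ell_1^N$, then scaling the coordinates by nonnegative numbers preserves admissibility, provided it preserves the dimension.*

(iii) *For each $\varepsilon>0$, $X$ is $(1+\varepsilon)$-isomorphic to an admissible subspace of some $\ell_1^N$.* Remove the sign function, split the interval into $N$ equal cells, and map $p$ to its cell integrals. The minors have one sign by multilinearity. The map has norm at most $1$. The norm of its inverse tends to $1$, because cell averages converge in $L^1$ and $r$ is finite.

Below, $c$ and $C$ denote positive absolute constants.

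### B. Concentrated Switching Functions

**Proposition 1. (Half-mass functions)** *Let $X$ be admissible of dimension $r\ge1$. There are a partition of its domain into intervals $I_0,\dots,I_r$ and functions $p_0,\dots,p_r\in X$ with*
$$\|p_j\|_1=1,\qquad\int_{I_j}|p_j|=\tfrac12.$$

*Proof.* We may assume that $X$ is spanned by a nonoscillatory curve $\xi$. We need the following fact, essentially due to Jones and Karlovitz [11]: if $\tau=\pm1$ has at most $r-1$ sign changes, then $\tau p\ge0$ a.e. for some nonzero $p\in X$.

To see this, convolve $\xi$ with a Gaussian of variance $\eta$. The Gaussian kernel is strictly totally positive, so by the composition formula [12] the smoothed curve $\xi_\eta$ satisfies (3) strictly on $\mathbb R$. Let $z_1,\dots,z_{r-1}$ be the sign changes of $\tau$, completed by points outside the domain. The function $\det(\xi_\eta(z_1)|\cdots|\xi_\eta(z_{r-1})|\xi_\eta(s))$ changes sign exactly at these points. Normalize its coefficient vector and let $\eta\to0$ along a subsequence.

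By the Hobby–Rice theorem [13], some $\sigma=\pm1$ with at most $r$ sign changes satisfies $\int\sigma p=0$ for all $p\in X$. By the fact above, $\sigma$ has exactly $r$ sign changes. Let $I_0,\dots,I_r$ be its intervals of constancy. Reversing $\sigma$ on $I_j$ leaves at most $r-1$ sign changes, so some $p_j\in X$ of norm one has the resulting sign pattern. Then
$$0=\int\sigma p_j=1-2\int_{I_j}|p_j|.\qquad\blacksquare$$

### C. Projections onto Switching Functions

Let $P$ be the orthogonal projection of $\mathbb R^N$ onto an admissible subspace of dimension $r\ge1$. View $P$ as a step kernel on $(0,N]^2$, and put
$$\kappa(E,F):=\int_E\int_FP(s,s')^2\,ds'\,ds.$$
The next result says that two interlaced pairs of intervals cannot both be strongly coupled (proof in Appendix B).

**Proposition 2. (Crossing inequality)** *For disjoint intervals $E_1,E_2,E_3,E_4$, listed from left to right,*
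$$e^{-4\kappa(E_1,E_3)}+e^{-4\kappa(E_2,E_4)}\ge1.\tag{5}$$

Write $|P|$ for the entrywise absolute value of $P$, and set $\Lambda_r:=1+\frac72\lceil\log_2r\rceil$.

**Proposition 3. (Logarithmic projections)** *Let $X\subseteq\ell_1^N$ be admissible of dimension $r\ge1$.*

*(a) The orthogonal projection $P$ onto $X$ satisfies $\||P|\|_{2\to2}\le\Lambda_r$.*

*(b) For each $\varepsilon>0$ there are weights $w_i>0$ such that the projection $Q_w$ onto $X$ that is orthogonal for $\sum_if_ig_i/w_i$ satisfies $\|Q_w\|_{1\to1}\le(1+\varepsilon)\Lambda_r$.*

*Proof.* (a) We first bound the block of $|P|$ on $E\times F$, for adjacent intervals $E<F$. Moving away from their common endpoint, cut $E$ into intervals $E^1,\dots,E^n$ and $F$ into $F^1,\dots,F^n$ with
$$\kappa(E^k,F)=\kappa(E,F^k)=\tfrac14\quad\text{for }k<n,$$
and with both values at most $\frac14$ for $k=n$. Each block $E^k\times F^l$ has Hilbert–Schmidt norm at most $\frac12$.

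Suppose $l=k+1+j$ with $j\ge1$. The intervals $E^{>k},E^{\le k},F^{<l},F^{\ge l}$ occur in this order, and
$$\kappa(E^{>k},F^{<l})\ge\kappa(E,F^{<l})-\kappa(E^{\le k},F)=j/4.$$
So (5) gives
$$4\kappa(E^k,F^l)\le-\ln(1-e^{-j})\le(e^j-1)^{-1}.$$
The case $k=l+1+j$ is symmetric. Blocks with a fixed value of $l-k$ have disjoint rows and disjoint columns. Summing over $l-k$, the operator norm of $|P|$ on $E\times F$ is at most
$$\tfrac32+\sum_{j\ge1}(e^j-1)^{-1/2}<\tfrac72.$$

Now bisect $(0,N]$ repeatedly with respect to the measure $P(s,s)\,ds$, whose total mass is $r$. The off-diagonal blocks created in one round have joint norm at most $\frac72$. After $\lceil\log_2r\rceil$ rounds, each interval has mass at most $1$. Since $P(s,s')^2\le P(s,s)P(s',s')$, each remaining diagonal block has norm at most $1$. This proves (a).

(b) For $w$ in the open probability simplex, let $a_i=\sqrt{w_i}$ and $D=\mathrm{diag}(a)$. Then $Q_w=DP_wD^{-1}$, where $P_w$ is the orthogonal projection onto the admissible space $D^{-1}X$. The column sums $c_j(w):=\|Q_we_j\|_1$ are continuous in $w$, and (a) gives
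$$\sum_jw_jc_j(w)=a^\top|P_w|a\le\Lambda_r.\tag{6}$$
For small $\eta>0$, let $\Pi$ be the nearest-point map onto the smaller simplex $\Delta=\{w\mid w_j\ge\eta,\ \sum_j w_j=1\}$. By Brouwer's theorem, $w=\Pi(w+c(w))$ for some $w\in\Delta$. Then $\langle w',c(w)\rangle\le\langle w,c(w)\rangle\le\Lambda_r$ for all $w'\in\Delta$. Taking $w'$ to be the $j$-th vertex gives $(1-N\eta)c_j(w)\le\Lambda_r$. $\blacksquare$

**Remark 1.** The link between projection constants and the quadratic form in (6) is known; see König and Tomczak-Jaegermann [14]. Schild, Rao and Srivastava [15] proved a polylogarithmic analogue of (a) for electrical flows on graphs, by a different method.

## III. Approximations of the Reach Set

### A. Volume

A parallelotope is an affine image of the $d$-dimensional cube, that is, a zonotope with $d$ generators. We have the following result (proof in Appendix D).

**Theorem 1. (Enclosing volume)** *If $\xi$ is nonoscillatory, then some parallelotope $\mathcal P\supseteq\mathcal R$ satisfies*
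$$\mathrm{vol}(\mathcal P)\le\frac{2^d}{d+1}\,\mathrm{vol}(\mathcal R).\tag{7}$$
*For each $d$, there is a nonoscillatory time-varying system for which no enclosing parallelotope does better.*

To illustrate, the double and triple integrator reach sets have volumes $2\mu^2t^3/3$ and $\mu^3t^6/45$ [1]. They therefore fit in parallelotopes of volumes $8\mu^2t^3/9$ and $2\mu^3t^6/45$. In every dimension, the $d$-th root of the ratio in (7) is less than $2$. For $d=2$, the constant $4/3$ is the known one for symmetric planar bodies [7].

### B. Width

An enclosure of small volume can still be far too wide in a few directions. Let $\beta_{\rm par}(\mathcal R)$ be the least $\beta$ such that
$$\mathcal R\subseteq\mathcal P\subseteq\beta\mathcal R$$
for some parallelotope $\mathcal P$ centered at the origin. Such a $\mathcal P$ overestimates every width of $\mathcal R$ by at most the factor $\beta$. Define $\beta_{\rm ell}(\mathcal R)$ in the same way with ellipsoids. The next theorem compares the two (proof in Appendix E).

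**Theorem 2. (Parallelotopes versus ellipsoids)** *If $\xi$ is nonoscillatory, then*
$$\beta_{\rm par}(\mathcal R)\le C\log^2d,\qquad\beta_{\rm ell}(\mathcal R)\ge\tfrac12\sqrt{d+1}.\tag{8}$$
*For the integrator, $\beta_{\rm par}(\mathcal R)\ge c\sqrt{\log d}$.*

Since $\beta_{\rm ell}\le\sqrt d$ by John's theorem [6], every nonoscillatory reach set is within a factor two of the worst case for ellipsoids. The integrator lower bound follows from classical inequalities. We include it to show that no dimension-free bound on $\beta_{\rm par}$ exists.

### C. Linear Steering

A *linear steering law* is a linear map $L:\mathbb R^d\to L^\infty[0,t]$ with $\int_0^t\xi(s)(Lx)(s)\,ds=x$ for all $x$. Its *overhead* is
$$\lambda(L):=\mu^{-1}\max_{x\in\mathcal R}\|Lx\|_\infty.$$
By homogeneity, $L$ reaches each state with at most $\lambda(L)$ times the least possible amplitude. Our last result bounds the overhead (proof in Appendix F).

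**Theorem 3. (Cost of linearity)** *If $\xi$ is nonoscillatory, then some linear steering law satisfies*
$$\lambda(L)\le1+4\lceil\log_2d\rceil.\tag{9}$$
*It can be chosen to minimize a weighted energy among the controls that are piecewise constant on a fixed grid. For the integrator, every linear steering law has $\lambda(L)\ge\frac18\ln d$.*

Thus the integrator is the worst nonoscillatory system for linear steering, up to an absolute constant.

**Remark 2.** The bound (9) also holds for the projection constant of any $d$-dimensional weak Chebyshev subspace of $C[0,t]$. Restrict the functions to a fine grid, obtaining $X\subseteq\ell_\infty^N$ almost isometrically. In Proposition 3(b), use $D^{-1}P_wD$, with $P_w$ now the orthogonal projection onto $DX$. Its absolute row sums satisfy (6), and the proof is otherwise unchanged.

**Remark 3.** Condition (3) cannot be dropped. Take $d/2$ undamped oscillators with frequencies $4^j$ and a common input, and let $t=2\pi$. Four signed frequencies sum to zero only if they cancel in pairs. So, with normalized measure, $\|p\|_4^4\le3\|p\|_2^4$ on $X$, and Hölder's inequality gives $\|p\|_1\le\|p\|_2\le\sqrt3\|p\|_1$. Hence $\mathcal R$ is within a factor $\sqrt3$ of a ball. It follows that $\beta_{\rm par}\ge\sqrt{d/3}$, and that every enclosing parallelotope has volume at least $(c\sqrt d)^d\,\mathrm{vol}(\mathcal R)$. By duality, a steering law gives a projection of $L^1$ onto $X$ of norm $\lambda(L)$, so fact (G) in Appendix E yields $\lambda(L)\ge c\sqrt d$.

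## IV. Conclusions

For single-input linear systems, the sign condition (3) determines the shape of the reach set up to polylogarithmic factors. Within the nonoscillatory class, we obtained the exact worst-case volume ratio for parallelotopes and the sharp orders for ellipsoidal width and for linear steering. The worst-case order of $\beta_{\rm par}$ remains open between $\sqrt{\log d}$ and $\log^2d$. The constant $C$ in (8) is large, and (9) improves on $\sqrt d$ only for $d$ in the thousands. Coupled multi-input systems are not covered.

## Appendix

### A. Time-Invariant Systems

The following lemma is classical.

**Lemma 1.** *If $(A,b)$ is controllable and $t\,|\mathrm{Im}\,z|<\pi$ for all eigenvalues $z$ of $A$, then $e^{sA}b$ is nonoscillatory on $[0,t]$.*

*Proof.* Each $p=\langle y,e^{sA}b\rangle$ is annihilated by the characteristic polynomial of $A$ evaluated at $\partial=d/ds$. With $\phi(s)=\cos(\omega(s-t/2))$, which is positive on $[0,t]$ when $t|\omega|<\pi$, the real factors are
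$$\partial-\alpha=e^{\alpha s}\partial e^{-\alpha s},\qquad(\partial-\alpha)^2+\omega^2=e^{\alpha s}\phi^{-1}\partial\,\phi^2\,\partial\,\phi^{-1}e^{-\alpha s}.$$
So $\partial v_1\partial v_2\cdots\partial v_d\,p=0$ for some positive functions $v_k$. Suppose $p$ has $d$ distinct zeros. By Rolle's theorem, each of $v_dp,\ v_{d-1}\partial v_dp,\ \dots,\ v_1\partial\cdots\partial v_dp$ has a zero. The last is constant, so it vanishes, and working backwards gives $p=0$. Controllability then gives $y=0$. Thus the determinant in (3) never vanishes on the connected set $s_1<\dots<s_d$. $\blacksquare$

### B. Proof of Proposition 2

Signs of coordinates do not affect $\kappa$. So write $P=\Xi^\top\Xi$, where $\Xi=(\xi_1|\cdots|\xi_N)$ has orthonormal rows and maximal minors $\psi(S)\ge0$. Put $\psi(S)=0$ if $|S|\ne r$.

Enlarging the $E_k$ decreases the left side of (5), so assume that they cover $(0,N]$. If an endpoint cuts a step in proportions $\theta$ and $1-\theta$, replace its column $\xi_i$ by the two columns $\sqrt\theta\,\xi_i$ and $\sqrt{1-\theta}\,\xi_i$. This preserves the hypotheses and the values of $\kappa$. We may thus treat the $E_k$ as consecutive blocks of indices.

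*Step 1: a determinant inequality.* Let $M_k=\sum_{i\in E_k}\xi_i\xi_i^\top$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $z,w\in\{\pm1\}$, define
$$\begin{aligned}F(z,w)&:=\big|\det\big(M_1+zM_3+\mathrm i(M_2+wM_4)\big)\big|^2\\&=\det\big(I_2\otimes(M_1+zM_3)+J\otimes(M_2+wM_4)\big).\end{aligned}$$
The last matrix is $HG^\top$, where $G$ has columns $e_\alpha\otimes\xi_i$ and $H$ has columns $g_ie_\alpha\otimes\xi_i$, for $\alpha=1,2$. Here $g_i=I_2,\ J,\ zI_2,\ wJ$ on $E_1,E_2,E_3,E_4$, respectively.

Apply the Cauchy–Binet formula, selecting the indices $i\in S$ for $\alpha=1$ and then $i\in T$ for $\alpha=2$. The minor of $G$ is $\psi(S)\psi(T)$. Put $S_k=S\cap E_k$, $T_k=T\cap E_k$, $m_k=|S_k|$ and $n_k=|T_k|$. The minor of $H$ has the column blocks
$$e_1\otimes\Xi_{S_1},\quad e_2\otimes\Xi_{S_2},\quad ze_1\otimes\Xi_{S_3},\quad we_2\otimes\Xi_{S_4},$$
$$e_2\otimes\Xi_{T_1},\quad -e_1\otimes\Xi_{T_2},\quad ze_2\otimes\Xi_{T_3},\quad -we_1\otimes\Xi_{T_4}.$$
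The product of the two minors vanishes unless $m_2+m_4=n_2+n_4=:\ell$. Exchanging block $S_2$ with $T_2$, and block $S_4$ with $T_4$, makes the submatrix of $H$ block diagonal, with index sets
$$S'=S_1\cup T_2\cup S_3\cup T_4,\qquad T'=T_1\cup S_2\cup T_3\cup S_4.$$
This permutation has
$$m_3(m_2+n_2)+n_3(m_4+n_4)+2n_1\ell+\ell^2$$
inversions. The explicit minus signs contribute $(-1)^\ell$, and $m_2+n_2\equiv m_4+n_4\pmod 2$. With $\gamma=m_3+n_3$ and $\delta=m_4+n_4$, we obtain
$$F(z,w)=\sum_{S,T}(-1)^{\gamma\delta}z^\gamma w^\delta\,\psi(S)\psi(T)\psi(S')\psi(T').$$
(Similar sign patterns occur for dimers on a torus [16] and for two copies of a free fermion chain [17].) In $\sum_{z,w}zwF(z,w)$, only terms with $\gamma$ and $\delta$ both odd survive, and these are nonpositive. Since $F(-1,-1)\ge0$,
$$F(1,1)\le F(1,-1)+F(-1,1).\tag{10}$$

*Step 2: the ratios.* Let $K$ be the principal submatrix of $P$ on $E_2\cup E_4$, and let $\Sigma$ be diagonal, equal to $1$ on $E_2$ and $-1$ on $E_4$. Put $W=I-K+\mathrm iK$. Since $0\preceq K\preceq I$, the matrix $W$ is invertible and $\|W\|_{2\to2}\le1$. Sylvester's determinant identity and $\sum_kM_k=I$ give
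$$F(1,1)=|\det W|^2>0,\qquad F(1,-1)=|\det(I-K+\mathrm i\Sigma K)|^2.$$
The last matrix has the rows of $W$ on $E_2$ and the rows of $\overline W$ on $E_4$. Multiply it on the right by $\overline W^{-1}$. In terms of the blocks of the symmetric unitary matrix $U=W\overline W^{-1}$, this yields
$$\frac{F(1,-1)}{F(1,1)}=|\det U_{22}|^2=\det(I-U_{24}U_{24}^*)\le e^{-\|U_{24}\|_{\rm HS}^2}.$$
Next, $U=-\mathrm iI+(1+\mathrm i)\overline W^{-1}$ and $\overline W=I-(1+\mathrm i)K$. Therefore
$$\overline W(\Sigma U-U\Sigma)\overline W=2\mathrm i(\Sigma K-K\Sigma).$$
Taking Hilbert–Schmidt norms gives $\|U_{24}\|_{\rm HS}\ge2\|K_{24}\|_{\rm HS}$. Hence
$$F(1,-1)\le e^{-4\kappa(E_2,E_4)}F(1,1).$$
For real matrices, $|\det(M+\mathrm iM')|=|\det(M'+\mathrm iM)|$. So the same argument gives $F(-1,1)\le e^{-4\kappa(E_1,E_3)}F(1,1)$. Substituting both bounds in (10) proves (5). $\blacksquare$

### C. Order Reduction of Zonotopes

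We claim no novelty for the next lemma. To our knowledge, linear-size sparsification by tracking volumes under Minkowski addition and subtraction is due to Reis and Rothvoss [18]. We give a full proof of the weak form that we need, arranged as in the two-barrier method of [19].

**Lemma 2.** *Let $Z=\sum_iS_i\subset\mathbb R^r$ be full dimensional, with $S_i=[-\xi_i,\xi_i]$. There are $h_i\ge0$, at most $16r$ of them nonzero, such that $W=\sum_ih_iS_i$ satisfies $Z\subseteq W\subseteq33Z$.*

*Proof.* Write $|K|$ for volume and $K\ominus S=\{x\mid x+S\subseteq K\}$. For a convex body $K$, set
$$\rho_i(K)=\frac{2\|\xi_i\|_2\,\mathrm{vol}_{r-1}(\mathrm{proj}_{\xi_i^\perp}K)}{|K|},\qquad\Phi(K)=\sum_i\rho_i(K).$$
Considering chords parallel to $\xi_i$ gives
$$|K+hS_i|=(1+h\rho_i(K))|K|,\qquad|K\ominus hS_i|\ge(1-h\rho_i(K))|K|.\tag{11}$$
Applying this to one segment at a time shows that
$$|K+\epsilon Z|=(1+\epsilon\Phi(K)+o(\epsilon))|K|,\qquad|K\ominus\epsilon Z|\ge(1-\epsilon\Phi(K))|K|.\tag{12}$$

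We maintain symmetric convex bodies $K^\pm$, a zonotope $W$ and a number $\tau\in[0,2]$ with
$$K^++W\subseteq(1+16\tau)Z,\qquad K^-+\tau Z\subseteq Z+W.\tag{13}$$
Initially $K^\pm=Z$, $W=\{0\}$ and $\tau=0$. While $\tau<2$, put $L^-=K^-\ominus\delta Z$ and $L^+=K^++16\delta Z$, where $\delta\in(0,2-\tau]$ is the largest value for which
$$\alpha:=\ln\frac{|K^-|}{|L^-|}\le1,\qquad\gamma:=\ln\frac{|L^+|}{|K^+|}\le1.$$
By the Brunn–Minkowski inequality, $\ln|L^\pm|$ are concave in $\delta$. So (12) gives $\alpha\le\delta\Phi(L^-)$ and $\gamma\ge16\delta\Phi(L^+)$.

Choose $i$ with $\xi_i\ne0$ and $\rho_i(L^+)/\Phi(L^+)\le\rho_i(L^-)/\Phi(L^-)$. Define $h$ by $h\rho_i(L^-)=4\alpha$, so that $h\rho_i(L^+)\le\gamma/4$. Replace $(K^-,K^+,W,\tau)$ by
$$(L^-+hS_i,\ \ L^+\ominus hS_i,\ \ W+hS_i,\ \ \tau+\delta).$$
This preserves (13). By (11), the quantity $\ln|K^-|+\ln|K^+|$ increases by at least
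$$\ln(1+4\alpha)-\alpha+\gamma+\ln(1-\gamma/4)\ge(\alpha+\gamma)/2.$$
In every step except possibly the last, $\max(\alpha,\gamma)=1$. By (13), $K^+\subseteq33Z$ and $K^-\subseteq34Z$. So there are at most $2r\ln(33\cdot34)+1\le16r$ steps. At $\tau=2$, (13) gives $Z\subseteq W\subseteq33Z$. $\blacksquare$

### D. Proof of Theorem 1

For a basis $q=(q_1,\dots,q_r)$ of an admissible space, let
$$\nu(q):=\frac1{r!}\int|\det(q_k(s_i))|\,ds_1\cdots ds_r.$$
For $r=d$, use the coordinates $x_k=\int q_ku$. The zonotope volume formula, passed to the limit as in [1], gives $\mathrm{vol}(\mathcal R)=(2\mu)^d\nu(q)$. The smallest coordinate box containing $\mathcal R$ has volume $(2\mu)^d\prod_k\|q_k\|_1$. It therefore suffices to find, by induction on $r$, a basis with
$$\prod_k\|q_k\|_1\le\frac{2^r}{r+1}\,\nu(q).\tag{14}$$
For $r=1$ this is an equality. For $r\ge2$, define
$$\varrho(s_1):=\frac1{(r-1)!\,\nu(q)}\int|\det(q_k(s_i))|\,ds_2\cdots ds_r.$$
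This function does not depend on the basis, and $\int\varrho=r$. The functions of Proposition 1 satisfy $\sum_j\int_{I_j}|p_j|=(r+1)/2$. So there are $j$ and $s^*\in I_j$ with
$$p_j(s^*)\ne0,\qquad\varrho(s^*)\le\frac{2r}{r+1}|p_j(s^*)|.$$
Take $q_1=p_j$. By property (i) and induction, the subspace vanishing at $s^*$ has a basis $q'=(q_2,\dots,q_r)$ satisfying (14). Expanding the determinant at $s^*$ gives $\varrho(s^*)\nu(q)=|q_1(s^*)|\,\nu(q')$. Since $\|q_1\|_1=1$,
$$\prod_k\|q_k\|_1\le\frac{2^{r-1}}r\,\nu(q')\le\frac{2^r}{r+1}\,\nu(q).$$

For sharpness, let $\xi$ take spanning values $\xi_1,\dots,\xi_{d+1}$ on successive unit intervals, with $\sum_i(-1)^i\xi_i=0$. All maximal minors are then equal, so (3) holds. Up to signs of coordinates, $X=\{f\in\ell_1^{d+1}\mid\sum_if_i=0\}$.

For any basis $q$ of $X$, the $d+1$ maximal minors have a common modulus $m$, and $\nu(q)=(d+1)m$. The unit ball of $X$ has vertices $(e_i-e_j)/2$. Multilinearity and the total unimodularity of incidence matrices give $m\le2^{-d}\prod_k\|q_k\|_1$. Hence the reverse of (14) holds for every basis. Every parallelotope is a coordinate box for some basis, so (7) is sharp. $\blacksquare$

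### E. Proof of Theorem 2

Write $X\sim_KY$ if some isomorphism $T:X\to Y$ has $\|T\|\|T^{-1}\|\le K$. By (4), $\beta_{\rm par}\le K$ means $X\sim_K\ell_1^d$, and $\beta_{\rm ell}\le K$ means $X\sim_K\ell_2^d$. All direct sums carry the $\ell_1$ norm, so $\sim_K$ is preserved under direct sums of any length.

*Parallelotopes.* Let $X$ be admissible of dimension $r\ge1$. By properties (ii)–(iii) and Lemma 2, $X\sim_{34}\widetilde X$ for some admissible $\widetilde X\subseteq\ell_1^{16r}$. Splitting $\ell_1^{16r}$ with Proposition 3(b), we find a normed space $Y$ with
$$X\oplus Y\sim_{C\Lambda_r}\ell_1^{16r}.\tag{15}$$

We next split a large copy of $\ell_1$ off $\widetilde X$. Let $\theta_i\le1$ be the maximum of $|f(i)|$ over the unit ball of $\widetilde X$. Proposition 1 gives $\sum_i\theta_i\ge r/2$. So the set $\mathcal G=\{i\mid\theta_i\ge1/64\}$ has at least $r/4$ elements. For $i\in\mathcal G$, choose $g_i\in\widetilde X$ with $g_i(i)=1$ and $\|g_i\|_1\le64$.

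Select the elements of $\mathcal G$ independently with probability $1/256$. Keep a selected $i$ if the sum of $|g_i(l)|$ over the other selected $l$ is at most $\frac12$. By Markov's inequality, a selected index is kept with probability at least $\frac12$. So some outcome keeps a set $\mathcal J$ with $|\mathcal J|\ge r/2048$.

The matrix $(g_i(l))_{l,i\in\mathcal J}$ is within $\frac12$ of the identity in the $1\to1$ norm. Hence the restriction map $R:\widetilde X\to\ell_1^{\mathcal J}$ has a right inverse $E$ with $\|E\|\le128$. The map $f\mapsto(Rf,\,f-ERf)$ shows that
$$X\sim_C\ell_1^{|\mathcal J|}\oplus\ker R,$$
and $\ker R$ is admissible by property (i).

Repeating this a fixed number of times reduces the dimension by a factor of at least five. So, starting from the space $X_0$ of switching functions, we obtain admissible spaces $X_k$ of dimensions $r_k\le5^{-k}d$, eventually zero, with
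$$X_k\sim_K\ell_1^{r_k-r_{k+1}}\oplus X_{k+1},\tag{16}$$
where $K$ is an absolute constant.

Composing the relations (16) would lose a power of $d$. We add them instead, following the finite-dimensional decomposition method of [20]. With $V=\bigoplus_{k\ge2}X_k$, the sum over $k\ge1$ reads
$$X_1\oplus V\sim_K\ell_1^{r_1}\oplus V.$$
Also $16\sum_{k\ge2}r_k\le4d/5\le d-r_1$. Summing (15) over $k\ge2$ and padding with extra coordinates gives $V\oplus Y\sim_{C\Lambda_d}\ell_1^{d-r_1}$ for some $Y$. Consequently,
$$X_0\ \sim_K\ X_1\oplus\ell_1^{d-r_1}\ \sim_{C\Lambda_d}\ X_1\oplus V\oplus Y\ \sim_K\ \ell_1^{r_1}\oplus V\oplus Y\ \sim_{C\Lambda_d}\ \ell_1^d.$$
This proves $\beta_{\rm par}\le C\log^2d$.

*Ellipsoids.* Suppose that a Euclidean norm on $X$ satisfies $\|p\|_E\le\|p\|_1\le\beta\|p\|_E$. Take $p_0,\dots,p_d$ from Proposition 1 and independent uniform signs $\epsilon_j$. Since $\mathbb E|\sum_j\epsilon_jp_j(s)|\ge\max_j|p_j(s)|$,
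$$\frac{d+1}2\le\mathbb E\Big\|\sum_j\epsilon_jp_j\Big\|_1\le\beta\Big(\sum_j\|p_j\|_E^2\Big)^{1/2}\le\beta\sqrt{d+1}.$$

*The integrator.* Here $X$ consists of the polynomials of degree less than $d$. The substitution $s=t(1-\cos\theta)/2$ maps it isometrically onto
$$\mathrm{span}\{\sin k\theta\mid1\le k\le d\}\subset L^1[0,\pi].\tag{17}$$
We use two classical facts [10].

(P) Paley's inequality: $\sum_{k\ge0}|\hat f(2^k)|^2\le C\|f\|_1^2$ for all analytic polynomials $f$ on the circle.

(G) A consequence of Grothendieck's theorem: if the identity of $\ell_2^n$ factors as $T_2T_1$ through an $L^1$ space, then $\|T_1\|\|T_2\|\ge c\sqrt n$.

Apply (P) to $e^{\mathrm id\theta}p(\theta)$ with $p$ in (17). It shows that extracting the coefficients at the frequencies $d-2^k\ge1$ is a map of norm at most $C$ into $\ell_2^n$, where $n=\lceil\log_2d\rceil$. By the Cauchy–Schwarz inequality, this map has a right inverse of norm at most $C$. So (G) gives $\beta_{\rm par}\ge c\sqrt n$. $\blacksquare$

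### F. Proof of Theorem 3

Let $\Xi$ be the $d\times N$ matrix of cell integrals of $\xi$, as in property (iii). For large $N$, each $x\in\mathcal R$ equals $\Xi v$ for some $v$ with $\|v\|_\infty\le(1+\varepsilon)\mu$. Choose $w$ by Proposition 3(b) for the row space of $\Xi$. With $\Omega=\mathrm{diag}(w)$, set
$$L=\Omega^{-1}\Xi^\top(\Xi\,\Omega^{-1}\Xi^\top)^{-1}.$$
Then $Lx$ lists the cell values of the control that reaches $x$ with least $\sum_iw_iu_i^2$. Since $L\Xi=Q_w^\top$, we get $\lambda(L)\le(1+\varepsilon)^2\Lambda_d$. For small $\varepsilon$, this proves (9).

For the integrator, we use the classical argument with Fejér polynomials. By (17), we may take the coordinates $x_k=\int_0^\pi u(\theta)\sin k\theta\,d\theta$. A steering law has the form $Lx=\sum_{k\le d}x_k\eta_k$, with $\int_0^\pi\eta_k(\theta)\sin k\theta\,d\theta=1$. Let
$$g(\theta):=2\sin((d+1)\theta)\sum_{j=1}^d\frac{\sin j\theta}j=\sum_{k=1}^{2d+1}g_k\cos k\theta.$$
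Then $g_k=1/(d+1-k)$ for $k\le d$. Also $|g|\le4$, because the partial sums of $\sum_j\sin(j\theta)/j$ are bounded by $2$ [9].

For each $\varphi$, the control $u(\theta)=g(\theta-\varphi)-g(\theta+\varphi)$ has amplitude at most $8$ and reaches the state $x_k=\pi g_k\sin k\varphi$. By continuity in $\varphi$, for almost every $\theta$ and all $\varphi$,
$$\Big|\pi\sum_{k=1}^dg_k\sin(k\varphi)\,\eta_k(\theta)\Big|\le8\lambda(L).$$
Setting $\varphi=\theta$ and integrating over $[0,\pi]$ gives $8\lambda(L)\ge\sum_{k=1}^dg_k\ge\ln d$. $\blacksquare$
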